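# A SHORT PROOF OF STRONG CONVERGENCE FOR AN EXPLICIT EXTRAGRADIENT METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Muangchoo's theorem that a self-adaptive subgradient extragradient method converges strongly to the least-norm solution of a solvable pseudomonotone equilibrium problem in a real Hilbert space. The bifunction is sequentially weakly upper semicontinuous in its first variable, convex and subdifferentiable in its second, and of Lipschitz type along the iterates. The proof consists of two inequalities and a weak compactness argument. It needs no preliminary bound on the iterates, no division into cases, and no lemma of Maingé or Saejung–Yotkaew type. It also permits relaxation parameters that tend to zero more slowly than the anchoring parameters. An example shows that the Lipschitz-type condition cannot be imposed on the feasible set alone, as it is in the printed original statement.

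## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $\mathbb C\subset\mathbb H$ is nonempty, closed and convex, and $f:\mathbb H\times\mathbb H\to\mathbb R$ satisfies $f(y,y)=0$ on $\mathbb C$. The *equilibrium problem* asks for a point $p\in\mathbb C$ with

$$f(p,u)\ge 0\qquad\text{for all }u\in\mathbb C. \tag{EP}$$

We denote its solution set by $S$ and use the following conditions.

**(C1)** For $x,y\in\mathbb C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(C2)** There are $c_1,c_2>0$ such that

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 \tag{1.1}$$

at the triples $(x,y,z)=(x_n,y_n,z_n)$ produced by Algorithm 1 below. This is the case, in particular, if (1.1) holds on all of $\mathbb H$.

**(C3)** If $v_k\in\mathbb C$ and $v_k\rightharpoonup q$, then $\limsup_k f(v_k,u)\le f(q,u)$ for every $u\in\mathbb C$.

**(C4)** For each $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and has a subgradient at every point of $\mathbb H$.

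Problem (EP) includes variational inequalities, fixed point problems and Nash equilibria [3]. Korpelevich's extragradient method [9] was adapted to it in [5, 13]. Censor, Gibali and Reich [4] replaced the feasible set in the second step by a half-space, and Hieu [7] combined this device with Halpern's anchoring [6] to obtain strong convergence for (EP).

Muangchoo [11, Theorem 3.2] proved strong convergence for a variant whose step sizes do not require knowledge of $c_1,c_2$. In that paper, (1.1) is stated for points of $\mathbb C$, but Lemma 3.1 applies it to $(x_n,y_n,z_n)$, although $x_n$ and $z_n$ may lie outside $\mathbb C$. Our (C2) is thus the hypothesis that the original proof uses. With (1.1) on $\mathbb C$ alone the theorem is false (Example 5.1).

The proof in [11] first bounds the iterates. It then invokes the convexity of $S$ and the variational characterization of $P_S(0)$, and treats two cases by means of the lemmas of Xu [15] and Maingé [10]. Shorter proofs of results of this kind move the case analysis into a lemma on real sequences, such as that of Saejung and Yotkaew [12]. A recent finite-dimensional example is [1, Lemma 3.1].

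The shortest argument known to us, and the closest to ours, is that of Khatibzadeh and Mohebbi [8, Theorem 2.3] for Halpern iterations in Hadamard spaces. They retain the negative term in the convexity inequality for the squared distance and use lower semicontinuity of the distance in place of the projection inequality. They still bound the iterates first, invoke the Saejung–Yotkaew lemma, and show that the residual vanishes along the subsequences which that lemma prescribes.

**Question.** Can strong convergence be proved with none of these three steps?

It can. Our contributions are as follows.

(i) We prove the theorem of [11] under (C1)–(C4) and $S\neq\emptyset$ by collecting two negative terms of the basic recursion into one penalized squared norm $e_n$. An upper bound on $e_n$ along a subsequence gives both boundedness and a vanishing residual, and it also bounds the norm of the resulting solution.

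(ii) The same proof replaces the condition $\gamma_n>a>0$ on the relaxation parameters by the weaker condition $\delta_n/\gamma_n\to0$.

(iii) Two examples show that (1.1) on $\mathbb C$ cannot replace (C2), and that boundedness of $\delta_n/\gamma_n$ cannot replace its convergence to zero.

The ingredients have precedents. Lemma 3.1 is the standard extragradient estimate (compare [7, 11, 13]), recorded for every feasible comparison point. The retained negative term appears in [8, (2.4)]. We recall the device of dividing a residual by the anchoring parameter from work on self-adaptive split feasibility methods; we cannot identify its first use and claim no priority for it. The simplification comes from combining these last two devices.

Section 2 lists the elementary facts we need, and Section 3 contains the algorithm and the proof. Sections 4 and 5, on which the proof does not depend, give applications and the two examples.

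## 2. Preliminaries

We use three basic facts: bounded sequences in $\mathbb H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous [2]. We also use the identities

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2, \tag{2.1}$$

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.2}$$

The subdifferential of $f(x,\cdot)$ at $y$ is written $\partial_2f(x,y)$. For $y\in\mathbb C$, the normal cone is $N_{\mathbb C}(y)=\{v:\langle v,u-y\rangle\le0\text{ for all }u\in\mathbb C\}$.

**Lemma 2.1.** *Let $g:\mathbb H\to\mathbb R$ be convex, and let $v$ minimize $g+\frac12\|x-\cdot\|^2$ over a convex set $D$. Then*

$$g(u)-g(v)\ge\langle x-v,u-v\rangle\qquad\text{for all }u\in D.$$

*Proof.* For $0<t<1$, comparison of $v$ with $v+t(u-v)$ and convexity of $g$ give

$$0\le t\,[g(u)-g(v)]-t\langle x-v,u-v\rangle+\tfrac12t^2\|u-v\|^2.$$

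Divide by $t$ and let $t\to0$. □

## 3. Main Results

**Algorithm 1** (Muangchoo [11]).

**Step 0.** Fix $x_0\in\mathbb C$, $\mu\in(0,1)$, $\chi_0>0$, and parameters with

$$0<\delta_n<1,\qquad 0<\gamma_n\le1-\delta_n,\qquad \sum_n\delta_n=\infty,\qquad \frac{\delta_n}{\gamma_n}\to0 .$$

For $n=0,1,2,\dots$, carry out Steps 1–4.

**Step 1.** Let $y_n=\arg\min_{y\in\mathbb C}\{\chi_nf(x_n,y)+\frac12\|x_n-y\|^2\}$.

**Step 2.** Take $\omega_n\in\partial_2f(x_n,y_n)$ with $x_n-\chi_n\omega_n-y_n\in N_{\mathbb C}(y_n)$, and let

$$\mathbb H_n=\{z\in\mathbb H:\langle x_n-\chi_n\omega_n-y_n,\,z-y_n\rangle\le0\},$$

$$z_n=\arg\min_{y\in\mathbb H_n}\{\chi_nf(y_n,y)+\tfrac12\|x_n-y\|^2\}.$$

**Step 3.** Let $x_{n+1}=(1-\gamma_n-\delta_n)x_n+\gamma_nz_n$.

**Step 4.** Write

$$r_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2,\qquad \Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n).$$

Let $\chi_{n+1}=\min\{\chi_n,\ \mu r_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\chi_{n+1}=\chi_n$ otherwise.

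The steps are well defined. By (C4), $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. The minimizers therefore exist and are unique, and the subdifferential sum rule provides $\omega_n$ [2].

Step 0 forces $\delta_n\to0$, and it covers the parameters of [11], where $\delta_n\to0$ and $\gamma_n$ is bounded away from zero. We omit the test in [11] that stops the algorithm when $x_n=y_n$. Such a point solves (EP), but need not have least norm, as $f\equiv0$ shows. Every infinite sequence generated in [11] is generated by Algorithm 1.

**Lemma 3.1.** *Assume (C2) and (C4), and put $c=(1-\mu)/2$. Then $\chi_n$ has a positive limit, and there is $n_0$ such that*

$$\|z_n-u\|^2+c\,r_n\le\|x_n-u\|^2+2\chi_nf(y_n,u)\qquad(n\ge n_0,\ u\in\mathbb C). \tag{3.1}$$

*Proof.* By (C2), $\Delta_n\le Lr_n$ with $L=\max\{c_1,c_2\}$. Hence the nonincreasing sequence $\chi_n$ is bounded below by $\min\{\chi_0,\mu/(2L)\}$, and so has a positive limit.

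The subgradient inequality and $z_n\in\mathbb H_n$ give

$$\chi_n[f(x_n,z_n)-f(x_n,y_n)]\ge\chi_n\langle\omega_n,z_n-y_n\rangle\ge\langle x_n-y_n,z_n-y_n\rangle .$$

The choice of $\omega_n$ ensures that $\mathbb C\subset\mathbb H_n$, so Lemma 2.1 gives, for $u\in\mathbb C$,

$$\chi_n[f(y_n,u)-f(y_n,z_n)]\ge\langle x_n-z_n,u-z_n\rangle .$$

Adding these inequalities and applying (2.1) to both inner products, we obtain

$$2\chi_n\Delta_n+2\chi_nf(y_n,u)\ge r_n+\|z_n-u\|^2-\|x_n-u\|^2 .$$

By Step 4, $2\chi_n\Delta_n\le\mu(\chi_n/\chi_{n+1})r_n$. This is at most $(1-c)r_n$ for large $n$, since $\chi_n/\chi_{n+1}\to1$ and $\mu<1-c$. □

**Theorem 3.2.** *Assume (C1)–(C4) and $S\ne\emptyset$. Then $S$ has a unique element $P_S(0)$ of least norm, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to it.*

*Proof.* By (C3), $S$ is weakly sequentially closed. A weak subsequential limit of a norm-minimizing sequence in $S$ is therefore an element of $S$ of least norm. Let $p$ be any element of least norm.

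Write $x_{n+1}=(1-\delta_n)w_n$, where

$$w_n=\frac{(1-\gamma_n-\delta_n)x_n+\gamma_nz_n}{1-\delta_n}$$

lies on the segment $[x_n,z_n]$. By (C1), $f(y_n,p)\le0$. Convexity of the squared norm and (3.1) thus give, for $n\ge n_0$,

$$(1-\delta_n)\|w_n-p\|^2\le(1-\delta_n)\|x_n-p\|^2-c\gamma_nr_n .$$

By (2.2) with $a=w_n-p$, $b=-p$ and $t=\delta_n$, it follows that

$$
\begin{aligned}
\|x_{n+1}-p\|^2&=(1-\delta_n)\|w_n-p\|^2+\delta_n\|p\|^2-\delta_n(1-\delta_n)\|w_n\|^2\\
&\le(1-\delta_n)\|x_n-p\|^2+\delta_n\big(\|p\|^2-e_n\big),
\end{aligned}\tag{3.2}
$$

where

$$e_n=(1-\delta_n)\|w_n\|^2+c\,\frac{\gamma_n}{\delta_n}\,r_n .$$

Fix $\varepsilon>0$. We claim that $e_n\ge\|p\|^2-\varepsilon$ for all large $n$.

Otherwise, restrict $n$ to a subsequence on which $e_n<\|p\|^2-\varepsilon$. Both terms of $e_n$ are nonnegative, so along this subsequence $w_n$ is bounded and $r_n\to0$. Passing to a further subsequence, we have $w_n\rightharpoonup q$ with $\|q\|^2\le\|p\|^2-\varepsilon$. The points $x_n$ and $z_n$, and hence $w_n$, lie within $\sqrt{r_n}$ of $y_n$. Thus, along the subsequence, $y_n\rightharpoonup q\in\mathbb C$, the points $x_n,z_n$ are bounded, and $x_n-z_n\to0$. For each $u\in\mathbb C$, (3.1) now gives

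$$f(y_n,u)\ge\frac{\|z_n-u\|^2-\|x_n-u\|^2}{2\chi_n}\longrightarrow0,$$

so $f(q,u)\ge0$ by (C3). Then $q$ is a solution of smaller norm than $p$. This contradiction proves the claim.

By the claim and (3.2), for all $n$ from some $N$ onward,

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\delta_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{k=N}^n(1-\delta_k).$$

The product tends to zero because $\sum\delta_k=\infty$. Hence $\limsup_n\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. Since a sequence has only one limit, $p$ is unique. □

## 4. Applications

Both uses of (C3) in the preceding proof need only the following consequence of it.

**(C3′)** If $v_k\in\mathbb C$, $v_k\rightharpoonup q$, and $\liminf_kf(v_k,u)\ge0$ for every $u\in\mathbb C$, then $q\in S$.

Theorem 3.2 therefore holds with (C3′) in place of (C3).

Given $\mathcal A:\mathbb H\to\mathbb H$, put $f(x,y)=\langle\mathcal Ax,y-x\rangle$. Then $S$ is the solution set $VI(\mathcal A,\mathbb C)$ of the variational inequality, and Steps 1 and 2 become

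$$y_n=P_{\mathbb C}(x_n-\chi_n\mathcal Ax_n),\qquad z_n=P_{\mathbb H_n}(x_n-\chi_n\mathcal Ay_n).$$

We call $\mathcal A$ pseudomonotone on $\mathbb C$ if this $f$ satisfies (C1). The verification of (C3′) below is a form of Minty's argument; compare [14] for the pseudomonotone case.

**Corollary 4.1.** *Let $\mathcal A$ be Lipschitz continuous on $\mathbb H$, with $VI(\mathcal A,\mathbb C)\neq\emptyset$. Suppose that, on $\mathbb C$, it is either (a) monotone, or (b) pseudomonotone and sequentially weakly continuous. Then $\{x_n\}$ converges strongly to the least-norm element of $VI(\mathcal A,\mathbb C)$.*

*Proof.* Conditions (C1) and (C4) are immediate. The left side of (1.1) equals $\langle\mathcal Ax-\mathcal Ay,z-y\rangle$, so Lipschitz continuity gives (C2).

Let $v_k$ and $q$ be as in (C3′), and suppose that $\langle\mathcal Aq,u-q\rangle<0$ for some $u\in\mathbb C$. Put $u_t=q+t(u-q)$ for $0<t<1$. We assert that

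$$t\langle\mathcal Au_t,u-q\rangle=\lim_k\langle\mathcal Au_t,u_t-v_k\rangle\ge0. \tag{4.1}$$

In case (a), this follows from $\langle\mathcal Au_t,u_t-v_k\rangle\ge f(v_k,u_t)$. In case (b), the quantity

$$f(v_k,u_t)=f(v_k,u)-(1-t)\langle\mathcal Av_k,u-q\rangle$$

is positive for large $k$, and (4.1) follows from (C1). Dividing (4.1) by $t$ and letting $t\to0$ contradicts the choice of $u$. Hence (C3′) holds. □

**Corollary 4.2.** *Let $\mathcal B:\mathbb H\to\mathbb H$ be Lipschitz continuous, map $\mathbb C$ into itself, and have a fixed point in $\mathbb C$. Suppose that $\langle\mathcal Bx-\mathcal By,x-y\rangle\le\|x-y\|^2$ for $x,y\in\mathbb C$. Then, with $\mathcal A=I-\mathcal B$, the sequence $\{x_n\}$ converges strongly to the least-norm fixed point of $\mathcal B$ in $\mathbb C$.*

*Proof.* The operator $\mathcal A$ is Lipschitz on $\mathbb H$ and monotone on $\mathbb C$. Fixed points in $\mathbb C$ solve the variational inequality. Conversely, testing a solution $q$ with $u=\mathcal Bq$ gives $-\|q-\mathcal Bq\|^2\ge0$. Apply Corollary 4.1(a). □

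## 5. Illustrations

In both examples $\mathbb H=\mathbb R$, and the iterates can be computed exactly. Also $x_n\neq y_n$ for every $n$, so the stopping test of [11] is never met.

**Example 5.1.** *Inequality (1.1) on $\mathbb C$ alone is not sufficient.* Let $\mathbb C=[1,\infty)$ and $s_n=3/(2n+2)$. Define $g(s_n)=2^n$ for $n\ge0$ and $g=1$ elsewhere, and put

$$f(x,y)=g(x)(x-1)(y-x).$$

Since $g=1$ on $\mathbb C$, conditions (C1) and (C3) hold, (1.1) holds on $\mathbb C$ with $c_1=c_2=\frac12$, and $S=\{1\}$. Condition (C4) holds because $f(x,\cdot)$ is affine. Choose

$$x_0=\tfrac32,\qquad\chi_0=1,\qquad\mu=\tfrac12,\qquad\gamma_n=\tfrac14,\qquad\delta_n=\tfrac1{n+2}.$$

Suppose that $x_n=s_n$ and $\chi_n=2^{-n}$, as is true for $n=0$. Then $x_n-\chi_n\omega_n=1$, so $y_n=1$ and $\mathbb H_n=\mathbb R$. Since $f(1,\cdot)=0$, we get $z_n=x_n$ and $x_{n+1}=(1-\delta_n)x_n=s_{n+1}$. Moreover, $r_n=2(x_n-1)^2$ and $\Delta_n=2^n(x_n-1)^2>0$, so $\chi_{n+1}=2^{-n-1}$. By induction, $x_n=s_n\to0\notin\mathbb C$.

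**Example 5.2.** *Boundedness of $\delta_n/\gamma_n$ is not sufficient.* Let $\mathbb C=\mathbb R$ and $f(x,y)=(x-1)(y-x)$. Then (C1)–(C4) hold with $c_1=c_2=\frac12$, and $S=\{1\}$. Choose

$$x_0=\chi_0=\mu=\tfrac12,\qquad\delta_n=\tfrac1{n+6},\qquad\gamma_n=4\delta_n.$$

Since $\Delta_n\le r_n/2$, the step size stays equal to $\frac12$. Consequently $y_n-1=\frac12(x_n-1)$, $z_n-1=\frac34(x_n-1)$, and

$$x_{n+1}=x_n-\delta_n(2x_n-1).$$

Hence $x_n=\frac12\notin S$ for all $n$.
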